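# Compressive Sensing in Operator Norm via $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times d$ matrix $X^*$ with $k$ nonzero rows from $Y=AX^*+Z$, when both noise and error are measured in the operator norm. The case $d=1$ is compressive sensing. The case in which $A$ subtracts the average is the $\ell_0$ formulation of robust mean estimation due to Liu, Deshmukh and Veeravalli. The group Lasso can lose a factor $\sqrt k$ on this problem, however it is tuned.

We remove this loss in two ways. Under a restricted isometry condition, every minimizer of a single convex program has fewer than $2k$ nonzero rows and error $O(\|Z\|)$. For an arbitrary $A$, a deterministic polynomial-time reduction turns any stable decoder for $d=1$ into an operator-norm stable decoder for every $d$, with no extra measurements and no loss in sparsity. As a consequence, sparse multi-task regression is consistent in operator norm, in polynomial time, at the optimal sample size $m\gg d+k\log(en/k)$. Frobenius-norm theory needs $m\gg kd$.

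## 1 Introduction

The central achievement of algorithmic robust statistics is an error bound that does not grow with the dimension [3, 4]. For the mean, such bounds are now available from reweighting [5, 7], sum-of-squares relaxations [6] and convex formulations [8]. The key is that the clean data are controlled through the operator norm of their covariance rather than its trace.

Liu, Deshmukh and Veeravalli [1] noticed that filtering algorithms for this problem resemble the greedy algorithms of Compressive Sensing (CS). They proposed to minimize the number of discarded points under a spectral constraint, proved that the global optimum is order optimal, and solved the problem heuristically by $\ell_1$ and $\ell_p$ minimization. They later analyzed an iterative version [2]. Their work suggests a broader question: are CS and dimension-free robust estimation two cases of one theorem?

The common problem is as follows. We observe

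$$Y=AX^*+Z,\qquad A\in\mathbb R^{m\times n},\quad X^*\in\mathbb R^{n\times d},\tag{1}$$

where $X^*$ has at most $k$ nonzero rows. We want an efficient decoder with

$$\|\hat X-X^*\|\le O(1)\,\|Z\|,\tag{2}$$

where $\|\cdot\|$ is the operator norm. For $d=1$ this is the stable recovery theorem of Candès, Romberg and Tao [9]. For $A=I-\mathbf 1\mathbf 1^\top/n$ it is the problem of [1], as Section 2 explains.

Model (1) is well studied under the names joint sparsity and multi-task regression. The error bounds we know are in the Frobenius norm or mixed row norms [10, 11, 12], or in Schatten norms of index at most two [13]. Subspace methods [14] aim at exact support recovery under additional conditions on the signal. Passing through the Frobenius norm costs a factor $\sqrt{\operatorname{rank}Z}$ in (2), which is the same loss that the geometric median suffers in mean estimation. To our knowledge, no polynomial-time decoder was known to satisfy (2), even for Gaussian $A$.

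Our proofs build on several earlier ideas. Bounding the support of an $\ell_1$ minimizer through its optimality conditions is familiar from the Lasso [15, 16]. The new difficulty here is that the Lagrange multiplier is a matrix, so the usual cone condition controls the wrong norm. Finding a descent direction with a semidefinite program (SDP) goes back to [17] for the mean. Gaussian rounding of such programs appears in [18, 19], and the passage from decoders to null space inequalities is from [20].

**Contributions**

- We prove (2) for one convex program under a restricted isometry condition of order $2k$. All its minimizers are sparse, and it does not take $k$ as input (Theorem 1 and Corollary 1).
- We prove that, for every sensing matrix, efficient stable recovery in operator norm is equivalent to efficient stable recovery for $d=1$ (Theorem 2). The signal need only be approximately sparse, and its support may depend on the direction in $\mathbb R^d$.
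- We show that the group Lasso violates (2) by a factor $\sqrt k$. We also obtain operator-norm guarantees with additive sample complexity for multi-task regression and for regression with corrupted vector responses (Section 4).

## 2 Objective function

We write $X_i$ for the $i$-th row of $X$, $X_S$ for the rows indexed by $S$, and $\operatorname{supp}X$ for the set of nonzero rows. Let $\|X\|_{2,1}=\sum_i\|X_i\|_2$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projection onto the span of the columns of $A$ indexed by $T$ is $P_T$. Throughout, $k\ge1$.

**Definition 1.** (Restricted bounds) The matrix $A$ has bounds $0<a\le b$ of order $K\le n$ if $a\|x\|_2\le\|Ax\|_2\le b\|x\|_2$ for every $K$-sparse $x$. We put $\kappa=b/a$.

A restricted isometry constant $\delta_K<1$ gives $a^2=1-\delta_K$ and $b^2=1+\delta_K$.

To see the connection with [1], let $Y_0$ have the data points $y_1,\dots,y_n$ as rows. The objective of [1] is to minimize $\|h\|_0$ over $x\in\mathbb R^d$ and outlier indicator vectors $h$, which may be taken binary, subject to

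$$\lambda_{\max}\Big(\sum_i(1-h_i)(y_i-x)(y_i-x)^\top\Big)\le\tau^2 .$$

This constraint holds exactly when some $X$ supported in $\operatorname{supp}h$ satisfies $\|Y_0-\mathbf 1x^\top-X\|\le\tau$. Minimizing over $x$ turns this into $\|A(Y_0-X)\|\le\tau$ with $A=I-\mathbf 1\mathbf 1^\top/n$. So the objective of [1] seeks the matrix with the fewest nonzero rows that fits $Y=AY_0$ in operator norm.

For general $A$ we propose the convex objective

$$\min_X\ \|X\|_{2,1}\qquad\text{s.t.}\quad\|Y-AX\|\le\tau.\tag{3}$$

Fix a set $S\supseteq\operatorname{supp}X^*$ of size $k$. We analyze (3) under the following conditions. The matrix $A$ has bounds $a,b$ of order $K$, and the numbers $c,\zeta,\tau>0$ satisfy

$$\max_{|T|\le K}\|P_TZ\|\le\zeta,\qquad \tau^2\ge\|Z\|^2+c\,\zeta^2,\qquad (1+1/c)\,\kappa^2k<K.\tag{4}$$

Put $r=\big((1+1/c)\kappa^2-1\big)k$, so that $r<K-k$.

The main step is the next lemma. It measures the error after multiplication by the matrix multiplier $M$. The rows outside $S$ then contribute with a favorable sign, whatever $M$ is.

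**Lemma 1.** *Assume (4). Let $T\supseteq S\cup\operatorname{supp}X$ with $|T|\le K$. Let $M\succeq0$, $G=(Y-AX)M$ and $U=A^\top G$. Suppose that $\tau\|M\|_F\le\|G\|_F$, and that $\|U_i\|_2\le1$ and $X_i=\|X_i\|_2U_i$ for all $i\in T$. Then*

$$\|U_{T\setminus S}\|_F^2\le r,\qquad \Big(1-\frac{\|Z\|^2}{\tau^2}\Big)\|G\|_F^2\le\frac{(1+1/c)k}{a^2}.$$

*Proof.* Let $H=X^*-X$, so that $G=(AH+Z)M$. Define

$$D=AHM,\qquad N=P_TZM,\qquad F=P_TG=D+N.$$

Since $(I-P_T)G=(I-P_T)ZM$,

$$\|F\|_F^2-\|N\|_F^2=\|G\|_F^2-\|ZM\|_F^2\ge(\tau^2-\|Z\|^2)\|M\|_F^2\ge c\|N\|_F^2.\tag{5}$$

Thus $\|N\|_F^2\le\|F\|_F^2/(1+c)$, and

$$2\langle F,D\rangle=\|F\|_F^2+\|D\|_F^2-\|N\|_F^2\ge\frac c{1+c}\|F\|_F^2+\|D\|_F^2\ge2\sqrt{\frac c{1+c}}\,\|F\|_F\|D\|_F .$$

On the other hand, $H_i=-\|X_i\|_2U_i$ outside $S$, and the columns of $HM$ are $K$-sparse. Therefore

$$\langle F,D\rangle=\langle U,HM\rangle=\langle U_S,H_SM\rangle-\sum_{i\in T\setminus S}\|X_i\|_2\,U_iMU_i^\top\le\frac1a\|U_S\|_F\|D\|_F .$$

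Comparing the two estimates gives

$$\|F\|_F^2\le(1+1/c)\,\|U_S\|_F^2/a^2.\tag{6}$$

This also holds when $D=0$, because then $F=N$ and (5) forces $F=0$.

The columns of $A$ indexed by $T$ form a matrix of norm at most $b$, so $\|U_T\|_F\le b\|F\|_F$. The first claim follows from (6) by subtracting $\|U_S\|_F^2$ and then using $\|U_S\|_F^2\le k$. The second follows from (6), the equality in (5), and $\|ZM\|_F\le\|Z\|\|G\|_F/\tau$. ∎

**Theorem 1.** *Assume (1) and (4). Every minimizer $\hat X$ of (3) has at most $r$ nonzero rows outside $S$, and*

$$\|\hat X-X^*\|\le\frac1a\Big(\zeta+\min\Big\{\tau,\ \sqrt{\tau^2-\lambda_{\min}(Z^\top Z)+\zeta^2}\Big\}\Big).$$

*Proof.* We construct a dual certificate from a smoothed problem. For $\mu>0$ let

$$f_\mu(X)=\|X\|_{2,1}+\frac1{2\mu}\min_{\|R'\|\le\tau}\|Y-AX-R'\|_F^2 .$$

Let $R=Y-AX=\sum_js_jp_jq_j^\top$ be a singular value decomposition. The second term of $f_\mu$ is convex and differentiable, with gradient $-A^\top G$, where

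$$G=\frac1\mu\sum_{s_j>\tau}(s_j-\tau)p_jq_j^\top=RM,\qquad M=\frac1\mu\sum_{s_j>\tau}\Big(1-\frac\tau{s_j}\Big)q_jq_j^\top\succeq0 .$$

These formulas show that

$$\tau\|M\|_F\le\|G\|_F,\qquad\langle G,R\rangle\ge\tau\|G\|_*,\qquad\|R\|\le\tau+\mu\|G\|.\tag{7}$$

*A restricted minimizer.* Let $X^\mu$ minimize $f_\mu$ over the closed set $\{X:|S\cup\operatorname{supp}X|\le K\}$. It exists because $f_\mu$ is continuous and coercive. Let $G^\mu$ be the corresponding matrix $G$, and put $U=A^\top G^\mu$ and $T_0=S\cup\operatorname{supp}X^\mu$.

Take any $T\supseteq T_0$ with $|T|\le K$. Then $X^\mu$ minimizes $f_\mu$ among the matrices supported in $T$. The optimality conditions say that $\|U_i\|_2\le1$ and $X_i^\mu=\|X^\mu_i\|_2U_i$ for $i\in T$. So Lemma 1 applies to every such $T$.

The rows of $U$ indexed by $T_0\setminus S$ have norm one. The choice $T=T_0$ therefore gives $|T_0\setminus S|\le r<K-k$. Hence any single index can be added to $T_0$, and

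$$\|U_i\|_2\le1\quad\text{for all }i.\tag{8}$$

By (8), we can choose $K-k$ largest rows of $U$ outside $S$ so as to include those in $T_0\setminus S$. Applying Lemma 1 to these indices together with $S$ gives

$$\|U_J\|_F^2\le r\quad\text{for all }J\subseteq S^c\text{ with }|J|\le K-k.\tag{9}$$

Moreover, by (7),

$$\|X^\mu\|_{2,1}=\langle U,X^\mu\rangle\le\langle G^\mu,Y\rangle-\tau\|G^\mu\|_*.\tag{10}$$

*Passing to the limit.* Lemma 1 bounds $G^\mu$ uniformly in $\mu$. Also $\|X^\mu\|_{2,1}\le f_\mu(X^*)=\|X^*\|_{2,1}$. Let $(\bar X,\bar G)$ be a limit point as $\mu\to0$, and let $\bar U=A^\top\bar G$. Inequalities (8)–(10) pass to the limit, and $\bar X$ is feasible for (3) by (7). Every feasible $X$ satisfies

$$\langle\bar U,X\rangle=\langle\bar G,Y\rangle-\langle\bar G,Y-AX\rangle\ge\langle\bar G,Y\rangle-\tau\|\bar G\|_*\ge\|\bar X\|_{2,1}.\tag{11}$$

For a minimizer $\hat X$ this gives $\langle\bar U,\hat X\rangle\ge\|\hat X\|_{2,1}$. By (8), $\|\bar U_i\|_2=1$ on $\operatorname{supp}\hat X$. If more than $r$ of these indices were outside $S$, then any $\lfloor r\rfloor+1\le K-k$ of them would violate (9). This proves the sparsity claim.

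*The error.* Let $T=S\cup\operatorname{supp}\hat X$ and $R=Y-A\hat X$. For a unit vector $v$,

$$a\|(X^*-\hat X)v\|_2\le\|A(X^*-\hat X)v\|_2=\|P_T(R-Z)v\|_2\le\|P_TRv\|_2+\zeta .$$

Clearly $\|P_TRv\|_2\le\tau$. Since $(I-P_T)R=(I-P_T)Z$, we also have

$$\|P_TRv\|_2^2=\|Rv\|_2^2-\|Zv\|_2^2+\|P_TZv\|_2^2\le\tau^2-\lambda_{\min}(Z^\top Z)+\zeta^2 .\qquad∎$$

**Remark 1.** Theorem 1 is deterministic, so $X^*$ may be chosen after seeing $Z$. The first term in the minimum suits arbitrary noise. The second is much smaller when $Z^\top Z$ is close to a multiple of the identity. The next corollary treats both cases.

**Corollary 1.** *Let $A$ have bounds $a,b$ of order $2k$ with $\kappa^2<3/2$, as is the case when $\delta_{2k}<1/5$. Let $\hat X$ be any minimizer of (3).*

*(i) If $\tau>0$ and $\tau\ge2\|Z\|$, then $|S\cup\operatorname{supp}\hat X|<2k$ and $\|\hat X-X^*\|\le3\tau/(2a)$. When $\delta_{2k}<1/5$, the error is at most $1.7\,\tau$.*

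*(ii) Let $Z$ have independent $\mathcal N(0,\nu^2)$ entries, and let $0<\beta<1$. Put*

$$\omega=\sqrt d+\sqrt{2\log(3/\beta)},\qquad\zeta_0=\sqrt d+\sqrt{2k}+\sqrt{2\log\big(3\tbinom n{2k}/\beta\big)},$$

*and take $\tau^2=\nu^2\big((\sqrt m+\omega)^2+3\zeta_0^2\big)$. With probability at least $1-\beta$, simultaneously for all $X^*$ with at most $k$ nonzero rows, $|S\cup\operatorname{supp}\hat X|<2k$ and*

$$\|\hat X-X^*\|\le\frac\nu a\big(4\zeta_0+2\sqrt\omega\,m^{1/4}\big).$$

*Proof.* Take $K=2k$ and $c=3$. For (i), take $\zeta=\tau/2$.

For (ii), scale so that $\nu=1$. If $W$ is an $s\times d$ standard Gaussian matrix, then each of the events

$$\|W\|>\sqrt s+\sqrt d+u,\qquad \min_{\|v\|_2=1}\|Wv\|_2<\sqrt s-\sqrt d-u$$

has probability at most $e^{-u^2/2}$ [23]. We apply this to $Z$, and to $P_TZ$ for all $|T|=2k$. With probability at least $1-\beta$, condition (4) holds with $\zeta=\zeta_0$, and $\lambda_{\min}(Z^\top Z)\ge(\sqrt m-\omega)_+^2$. Then

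$$\tau^2-\lambda_{\min}(Z^\top Z)+\zeta_0^2\le4\omega\sqrt m+\omega^2+4\zeta_0^2\le4\omega\sqrt m+5\zeta_0^2 ,$$

and Theorem 1 gives the claim. ∎

## 3 Algorithm

Scalar CS succeeds under weaker conditions than those of Theorem 1. This section shows that no additional condition on $A$ is ever needed for $d>1$.

Let $t_k(x)$ be the sum of the absolute values of all but the $k$ largest entries of $x$ in magnitude. This is the $\ell_1$ distance from $x$ to the $k$-sparse vectors. For matrices define

$$t_k(X)=\max_{\|v\|_2=1}t_k(Xv).$$

This vanishes when $X$ has at most $k$ nonzero rows. In general, the $k$ discarded entries may depend on $v$. We also write $\|x\|_\diamond=\max\{\|x\|_1,\sqrt k\|x\|_2\}$.

**Definition 2.** (Stable decoder) Let $C\ge1$ and $\tau>0$. A map $\Delta:\mathbb R^m\to\mathbb R^n$ is $(k,C,\tau)$-stable for $A$ if

$$\|\Delta(Ax+z)-x\|_\diamond\le C\big(t_k(x)+\sqrt k\,\tau\big)\qquad\text{for all }x\in\mathbb R^n\text{ and }\|z\|_2\le\tau .$$

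This is the standard guarantee of CS. Its $\ell_2$ part alone implies the whole definition, with constant $5C$, after thresholding (see the Appendix).

For example, suppose that $A$ has the robust null space property: for some $\rho<1$ and $\rho'>0$,

$$\|w_J\|_2\le\rho\,\|w_{J^c}\|_1/\sqrt k+\rho'\|Aw\|_2\qquad\text{for all }w\text{ and }|J|=k.\tag{12}$$

Then quadratically constrained basis pursuit is stable, with $C$ depending only on $\rho$ and $\rho'$ [21, Theorem 4.22]. The $\ell_2$ guarantee also holds under the sharp condition $\delta_{2k}<1/\sqrt2$ [22].

### 3.1 General framework

The scalar decoder estimates $X^*v$ for any given unit vector $v$. The difficulty is to find a direction in which the current estimate $X$ is wrong. We search for a direction in which $Xv$ fails to be sparse.

Put $\eta=\sqrt k\,\tau$, $j=\lfloor k/C\rfloor$ and $\ell=k+j$. Let $\mathcal D$ be the set of $d\times d$ positive semidefinite matrices of trace one. Define

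$$\phi(X,M)=t_\ell\Big(\big(\sqrt{X_iMX_i^\top}\big)_{i=1}^n\Big),\qquad\phi(X)=\max_{M\in\mathcal D}\phi(X,M).$$

Fix a four-wise independent family $\mathcal E$ of sign vectors in $\{\pm1\}^d$. An explicit family of size $O(d^2)$ is given in [24].

---

**Algorithm 1** Operator-norm recovery from a scalar decoder

**Input:** $A$, $Y$, and a $(k,C,\tau)$-stable decoder $\Delta$ with its parameters.

**Initialize:** $X=0$, $Q=I+kA^\top A$, $\Lambda=169C^2+3n$.

**For** iterations $0,1,\dots,N$, where $N=\lceil4n\Lambda\log(1+n\Lambda e_0^2/\eta^2)\rceil$ and $e_0$ is the score in iteration $0$:

- *Step 1.* Find $M\in\mathcal D$ with $\phi(X,M)\ge\phi(X)-\eta$. Compute an eigendecomposition $M=\sum_s\lambda_sq_sq_s^\top$.
- *Step 2.* Among the unit vectors $v=\sum_s\epsilon_s\sqrt{\lambda_s}\,q_s$ with $\epsilon\in\mathcal E$, choose one that maximizes $e_1=\|Xv-\Delta(Yv)\|_1$. Let $e_2=\sqrt k\,\|AX-Y\|$. The *score* of $X$ is $e=\max\{e_1,e_2\}$.
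- *Step 3.* If $e_1\ge e_2$, let $G=\operatorname{sign}(Xv-\Delta(Yv))\,v^\top$. Otherwise let $G=\sqrt k\,A^\top pq^\top$, where $(p,q)$ is a top singular pair of $AX-Y$. Replace $X$ by $X-\frac e{2n}Q^{-1}G$.

**Output:** the scored iterate $\hat X$ with the smallest score.

---

The analysis needs two lemmas. The first adapts an argument of [20].

**Lemma 2.** *If $A$ has a $(k,C,\tau)$-stable decoder, then every $w\in\mathbb R^n$ satisfies*

$$\|w\|_\diamond\le2C\big(t_{k+\ell}(w)+\sqrt k\,\|Aw\|_2\big).$$

*Proof.* Suppose first that $\|Aw\|_2\le2\tau$. Write $w=w_1+w_2+w_3$, where $w_1,w_2$ are $k$-sparse and $\|w_3\|_1=t_{2k}(w)$. Let $x=w_1+w_3$ and $x'=-w_2$. The vector $y=A(x+x')/2$ lies within $\tau$ of both $Ax$ and $Ax'$. Comparing $x$ and $x'$ with $\Delta(y)$ gives $\|w\|_\diamond\le C(t_{2k}(w)+2\eta)$.

For general $w$, apply this to $\lambda w$ with $\lambda=2\tau/\|Aw\|_2$, or let $\lambda\to\infty$ if $Aw=0$. We obtain

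$$\|w\|_\diamond\le C\big(t_{2k}(w)+\sqrt k\|Aw\|_2\big).$$

Finally, $t_{2k}(w)\le t_{2k+j}(w)+\frac j{2k}\|w\|_1\le t_{k+\ell}(w)+\frac1{2C}\|w\|_\diamond$. Substituting and rearranging proves the claim. ∎

The second lemma shows that the relaxation $\phi$ loses nothing that depends on the dimension.

**Lemma 3.** *Every matrix $X$ satisfies $t_\ell(X)\le\phi(X)\le4C\,t_k(X)$.*

*Proof.* For the first inequality, take $M=vv^\top$.

For the second, fix $M\in\mathcal D$. Let $s_i=\sqrt{X_iMX_i^\top}$ and $p=t_\ell(s)$. We may assume that $p>0$. Let $\theta>0$ be the $(\ell+1)$-th largest $s_i$, and put $L=\ell+p/\theta\ge\ell+1$.

Draw $g\sim\mathcal N(0,M)$. Since $\mathbb E\|g\|_2\le1$, we have $\mathbb E\,t_k(Xg)\le t_k(X)$. For every $\lambda\ge0$ and every $x$,

$$t_k(x)\ge\sum_i\min\{|x_i|,\lambda\}-k\lambda .$$

Let $\psi(u)=\mathbb E\min\{u|\xi|,\lambda\}$ with $\xi\sim\mathcal N(0,1)$. This function is concave and nondecreasing, with $\psi(0)=0$. Treating the $\ell$ largest $s_i$ and the others separately gives $\sum_i\psi(s_i)\ge L\psi(\theta)$. Also $\Pr(\theta|\xi|\le u)\le u/\theta$, so $\psi(\theta)\ge\lambda-\lambda^2/(2\theta)$. With $\lambda=\theta(L-k)/L$ we get

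$$t_k(X)\ge(L-k)\lambda-\frac{L\lambda^2}{2\theta}=\frac{\theta(L-k)}2\cdot\frac{L-k}L\ge\frac p2\cdot\frac{j+1}{k+j+1}\ge\frac p{4C}.$$

The last step uses $k/(j+1)<C$ and $C\ge1$. ∎

**Theorem 2.** *Let $A$ be any matrix with a $(k,C,\tau)$-stable decoder $\Delta$. For every $d$, every $X^*\in\mathbb R^{n\times d}$ and every $Z$ with $\|Z\|\le\tau$, the output of Algorithm 1 on $Y=AX^*+Z$ satisfies*

$$\max_{\|v\|_2=1}\|(\hat X-X^*)v\|_\diamond\le26\,C^2\big(t_k(X^*)+\sqrt k\,\tau\big).$$

*In particular,*

$$\|\hat X-X^*\|\le26\,C^2\Big(\frac{t_k(X^*)}{\sqrt k}+\tau\Big).$$

*Proof.* Put $t=t_k(X^*)$ and $E=C(t+\eta)$. By stability, $\|\Delta(Yv)-X^*v\|_1\le E$ for every unit vector $v$. Consider an iterate $X$ with score $e$, and let $H=X-X^*$.

*The score bounds the error.* Choose $v$ uniformly among the candidates in Step 2. Four-wise independence gives $\mathbb E(H_iv)^2=H_iMH_i^\top$ and $\mathbb E(H_iv)^4\le3(H_iMH_i^\top)^2$. By Hölder's inequality, $\mathbb E|H_iv|\ge\sqrt{H_iMH_i^\top/3}$. Since $t_\ell$ is $1$-Lipschitz in $\ell_1$,

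$$\phi(X,M)-\phi(X^*,M)\le\sum_i\sqrt{H_iMH_i^\top}\le\sqrt3\,\mathbb E\|Hv\|_1\le\sqrt3\,(e+E).$$

By Step 1 and Lemma 3, $\phi(X)\le\eta+4Ct+\sqrt3(e+E)$.

Now let $u$ be an arbitrary unit vector. Then

$$t_{k+\ell}(Hu)\le t_\ell(Xu)+t_k(X^*u)\le\phi(X)+t,\qquad\sqrt k\,\|AHu\|_2\le e+\eta .$$

Since $4Ct+t+2\eta\le5E$, Lemma 2 gives

$$\max_{\|u\|_2=1}\|Hu\|_\diamond\le2C(3e+7E).\tag{13}$$

It therefore suffices to show that some iterate has score at most $2E$.

*A large score forces progress.* Suppose that $e>2E$. In the first case of Step 3, $\langle G,H\rangle\ge e_1-E$. In the second, $\langle G,H\rangle\ge e_2-\eta$. In both cases $\langle G,H\rangle\ge e/2$.

Also $\langle G,Q^{-1}G\rangle\le n$. This follows from $Q\succeq I$ in the first case, and from $kAQ^{-1}A^\top\preceq I$ in the second.

Write $\|H\|_Q^2=\langle H,QH\rangle$. The next error matrix $H^+$ satisfies

$$\|H^+\|_Q^2=\|H\|_Q^2-\frac en\langle G,H\rangle+\frac{e^2}{4n^2}\langle G,Q^{-1}G\rangle\le\|H\|_Q^2-\frac{e^2}{4n}.\tag{14}$$

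*The progress is geometric.* We still assume $e>2E$. Averaging over sign vectors and using (13),

$$\|H\|_F\le\max_{\epsilon\in\{\pm1\}^n}\|H^\top\epsilon\|_2=\max_{\|u\|_2=1}\|Hu\|_1\le13Ce .$$

Since $AH$ has rank at most $n$, we also have $k\|AH\|_F^2\le n(e+\eta)^2\le3ne^2$. Hence $\|H\|_Q^2\le\Lambda e^2$. By (14), the step multiplies $\|H\|_Q^2$ by at most $1-1/(4n\Lambda)$.

If all $N+1$ scores exceeded $2E$, the last scored iterate would satisfy

$$\|H\|_Q^2\le\exp\big(-N/(4n\Lambda)\big)\,\Lambda e_0^2<\eta^2/n .$$

But (14) implies $\|H\|_Q^2\ge e^2/(4n)>\eta^2/n$, a contradiction. ∎

**Remark 2.** The converse is immediate: an algorithm with the guarantee of Theorem 2 is a stable decoder when $d=1$. So the scalar and operator-norm problems are efficiently solvable for the same matrices at the same sparsity. In particular, (2) holds, with a known bound $\tau$ in place of $\|Z\|$, under (12) and under $\delta_{2k}<1/\sqrt2$.

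### 3.2 Solving Step 1 of Algorithm 1

For a nonnegative vector $s$,

$$t_\ell(s)=\min_{0\le h_i\le1,\ \sum_ih_i\le\ell}\ \sum_i(1-h_i)s_i=\max_{\lambda\ge0}\Big(\sum_i\min\{s_i,\lambda\}-\ell\lambda\Big).$$

The vector $h$ plays the role of the outlier indicator vector of [1], and the first expression shows that $\phi(X,\cdot)$ is concave. The second expression shows that $\phi(X)$ is the value of the SDP

$$\max_{M\in\mathcal D,\ u,\ \lambda}\ \sum_iu_i-\ell\lambda\qquad\text{s.t.}\quad0\le u_i\le\lambda,\quad\begin{bmatrix}X_iMX_i^\top&u_i\\u_i&1\end{bmatrix}\succeq0\quad\text{for all }i .$$

We may restrict $\lambda$ to $[0,\max_i\|X_i\|_2]$, and only additive accuracy $\eta$ is required.

### 3.3 Complexity analysis

An iteration of Algorithm 1 uses one SDP, $O(d^2)$ calls to $\Delta$, and standard linear algebra. Moreover $e_0\le\sqrt n\|X^*\|+E+\sqrt k\|Y\|$. In real arithmetic, the work and the number of calls are therefore polynomial in $m,n,d,C$ and $\log\big(2+(\|X^*\|+\|Y\|)/\tau\big)$.

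Program (3) is a single SDP, and it too need only be solved approximately. Let $X$ be feasible and within $\varepsilon$ of the optimal value. Let $T$ consist of $S$ and the indices of the $K-k$ largest rows of $\bar U$ outside $S$. By (9), all other rows of $\bar U$ have norm at most $\sqrt{r/(K-k)}<1$. Then (8) and (11) give

$$\|X_{T^c}\|_{2,1}\le\varepsilon':=\frac{\varepsilon}{1-\sqrt{r/(K-k)}} .$$

Setting these rows to zero leaves a matrix supported in $T$ with residual at most $\tau+b\varepsilon'$. So the error bound of Theorem 1 holds for $X$ with $\tau+b\varepsilon'$ in place of $\tau$ and an additional term $\varepsilon'$.

## 4 Analytical Studies

We now compare the results with existing methods in three settings. All comparisons are theoretical.

### 4.1 Worst-case noise

The usual joint-sparse decoder is (3) with the Frobenius norm in the constraint. Every group Lasso solution solves that program for some radius. The following example shows that the choice of norm is essential.

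**Proposition 1.** *For every $k$ there is an instance of (1) with $\delta_{2k}\le0.1$ and $\|Z\|\le1$ such that, for every $\tau'\ge0$, every minimizer of $\|X\|_{2,1}$ subject to $\|Y-AX\|_F\le\tau'$ has operator-norm error at least $\sqrt k/50$. On the same instance, (3) with $\tau=2$ has error at most $3.4$.*

*Proof.* Let $n=d=20k$ and $A=I-\mathbf 1\mathbf 1^\top/n$. Let $\mathbf e_i$ denote the standard basis vectors. Let $Y_0$ have rows $y_i=\mathbf e_1$ for $i\le k$ and $y_i=\mathbf e_i$ for $i>k$. Let $X^*$ agree with $Y_0$ in its first $k$ rows and vanish elsewhere. Put $Y=AY_0$, so that $Z=A(Y_0-X^*)$ has norm at most one. The claim about (3) is Corollary 1(i).

Let $X$ minimize the Frobenius program. If $X=0$, the error is $\sqrt k$. Otherwise the optimality conditions give $x\in\mathbb R^d$, $\lambda\ge0$ and a subgradient $U$ of $\|\cdot\|_{2,1}$ at $X$ with

$$\sum_iU_i=0,\qquad y_i-x=X_i+\lambda U_i=r_iU_i,\qquad r_i=\|X_i\|_2+\lambda .$$

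Here $\lambda=0$ if $\tau'=0$. Thus $X_i$ is the soft threshold of $y_i-x$, so the first $k$ rows of $X$ equal a common vector $w$. It suffices to show that $\|w-\mathbf e_1\|_2\ge\varepsilon:=1/50$.

Suppose not, and let $u=w/\|w\|_2$. Then $U_i=u$ for $i\le k$, and $x=\mathbf e_1-w-\lambda u$. For $i>k$ we have $|\langle\mathbf e_i,u\rangle|\le\varepsilon$, so

$$r_i\langle U_i,u\rangle\ge\lambda-2\varepsilon,\qquad r_i\ge\|\mathbf e_i-x\|_2\ge1-\varepsilon-\lambda .$$

If $\lambda\ge2\varepsilon$, then $\langle U_i,u\rangle\ge0$. Otherwise $\langle U_i,u\rangle\ge-2\varepsilon/(1-3\varepsilon)=-2/47$. In either case

$$0=\sum_i\langle U_i,u\rangle\ge k-19k\cdot\tfrac2{47}>0,$$

a contradiction. ∎

### 4.2 Multi-task regression

Suppose that $d$ regression problems share a design with $m$ samples and $k$ relevant features out of $n$. Normalize the design so that $\delta_{2k}<1/5$ and the noise entries are independent $\mathcal N(0,\sigma^2/m)$. A Gaussian design satisfies this condition with high probability once $m\gtrsim k\log(en/k)$ [21]. Corollary 1(ii) gives, with probability at least $0.95$,

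$$\|\hat X-X^*\|\lesssim\sigma\left(\sqrt{\frac{d+k\log(en/k)}m}+\Big(\frac dm\Big)^{1/4}\right).\tag{15}$$

No assumption is made on the rank of $X^*$ or on the size of its rows.

The estimator is thus consistent when $m\gg d+k\log(en/k)$. This condition is necessary for any estimator. A single nonzero row already forces error of order $\sigma\sqrt{d/m}$, and a single nonzero column forces error of order $\sigma\sqrt{k\log(n/k)/m}$ [25]. By contrast, the Frobenius error is of order at least $\sigma\sqrt{kd/m}$ even when the support is known. Any analysis that passes through that norm therefore needs $m\gg kd$.

For $A=I$ and a signal of rank one, the last term of (15) is the spectral detection threshold. Improving on it when $k\gg\sqrt m$ is a sparse PCA problem of the kind believed to be hard [26]. We do not prove a computational lower bound.

### 4.3 Corrupted vector responses

Let $Y_0=\Phi B^*+Z_0+X^*$, where $\Phi\in\mathbb R^{n\times p}$ is a known design of rank $p<n$. An adversary who sees all the data chooses $X^*$ with at most $k=\alpha n\le n/2$ nonzero rows. Let $\Pi$ be the projection onto the column space of $\Phi$, and put

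$$\gamma=\max\{\|\Pi w\|_2^2:\ \|w\|_2=1,\ \|w\|_0\le2k\}.$$

As in [27], let the rows of $A$ be an orthonormal basis of the orthogonal complement of that column space. Solve (3) with $Y=AY_0$, and let $\hat B$ be the least squares fit to $Y_0-\hat X$. Let $\tilde B$ be the least squares fit to the uncorrupted responses.

**Corollary 2.** *Suppose that $\gamma<1/3$.*

*(i) If $\|AZ_0\|\le\sigma\sqrt n$ and $\tau=2\sigma\sqrt n>0$, then $n^{-1/2}\|\Phi(\hat B-\tilde B)\|\le4\sigma\sqrt\gamma$.*

*(ii) If $Z_0$ has independent $\mathcal N(0,\sigma^2)$ entries and $\tau$ is as in Corollary 1(ii) with $\beta=0.01$, then with probability at least $0.95$,*

$$n^{-1/2}\|\Phi(\hat B-B^*)\|\lesssim\sigma\Big(\sqrt{\frac{p+d}n}+\gamma+\sqrt{\gamma\,\alpha\log(e/\alpha)}\Big).$$

*Proof.* The matrix $A$ has bounds $a=\sqrt{1-\gamma}$ and $b=1$ of order $2k$, so Corollary 1 applies with $Z=AZ_0$. The matrix $X^*-\hat X$ has fewer than $2k$ nonzero rows. Hence

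$$\|\Phi(\hat B-\tilde B)\|=\|\Pi(X^*-\hat X)\|\le\sqrt\gamma\,\|\hat X-X^*\|.$$

This proves (i). In (ii), $AZ_0$ again has independent Gaussian entries. Also $\|\Phi(\tilde B-B^*)\|=\|\Pi Z_0\|\lesssim\sigma\sqrt{p+d}$ with probability at least $0.99$. Combine these facts with Corollary 1(ii) and the inequality $2\sqrt\gamma\,(d/n)^{1/4}\le\gamma+\sqrt{d/n}$. ∎

Let $\Phi$ be standard Gaussian and independent of $Z_0$, with $p/n$ and $\alpha$ below a small constant. We have $\gamma\le\max_{|T|=2k}\|\Phi_T\|^2/\lambda_{\min}(\Phi^\top\Phi)$. The singular value bounds used in Corollary 1 then give $\gamma\lesssim p/n+\alpha\log(e/\alpha)$. So with probability at least $0.9$,

$$\|\hat B-B^*\|\lesssim\sigma\Big(\sqrt{(p+d)/n}+\alpha\log(e/\alpha)\Big).$$

The first term is the error of least squares on clean data. The required sample size is of order $p+d$, although there are $pd$ unknowns.

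**Remark 3.** For $\Phi=\mathbf 1$, the two theorems recover several known guarantees for the mean.

- Here $\gamma=2\alpha$. For $\alpha<1/6$, Corollary 2 gives the rate $\sigma\sqrt\alpha$ of [1] and the Gaussian rate $\sigma\big(\sqrt{d/n}+\alpha\sqrt{\log(e/\alpha)}\big)$ of [3].
- Writing $w$ as a constant vector plus $Aw$ shows that the centering matrix satisfies (12) with $\rho=k/(n-k)$ and $\rho'=2$ whenever $k<n/2$. The row average of $\hat X-X^*$ has norm at most $\max_v\|(\hat X-X^*)v\|_1/n$. So Theorem 2 gives dimension-free error for every $\alpha<1/2$, as in [5, 6], though with a weaker dependence on $1-2\alpha$.
- Suppose that in each direction all but $k=n/4$ points lie within $R$ of the mean $x^*$. Then $t_k(Y_0-\mathbf 1x^{*\top})\le nR$, and Theorem 2 with small $\tau$ gives error $O(R)$. This is the computational step in sub-Gaussian estimation by median of means [28, 17].

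## 5 Conclusion

The $\ell_0$ objective of [1] is an instance of sparse recovery with operator-norm noise. We showed that this general problem is solved by one convex program under restricted isometry, and that it reduces to scalar compressive sensing for every sensing matrix. Dimension-free robust estimation is therefore possible wherever stable scalar recovery is. We do not know whether the factor $C^2$ in Theorem 2 can be replaced by $O(C)$, or what the sharp isometry threshold for program (3) is.

## 6 Appendix

### 6.1 An $\ell_2$ guarantee suffices in Definition 2

Suppose that a decoder returns $u$ with $\|u-x\|_2\le\varepsilon:=C(t_k(x)/\sqrt k+\tau)$. Let $T$ and $J$ index the $\min\{2k,n\}$ entries of largest magnitude of $u$ and $x$, respectively. Let $u'$ equal $u$ on $T$ and zero elsewhere.

Outside $J$, the entries of $x$ have magnitude at most $t_k(x)/k$ and $\ell_1$ norm at most $t_k(x)$. Hence $\|x_{J^c}\|_2\le t_k(x)/\sqrt k$, and

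$$\|u'-x\|_2\le\varepsilon+\|u_{T^c}\|_2\le\varepsilon+\|u_{J^c}\|_2\le2\varepsilon+t_k(x)/\sqrt k .$$

Next, $\|u_{J\setminus T}\|_1\le\|u_{T\setminus J}\|_1$, so

$$\|x_{T^c}\|_1=\|x_{J^c}\|_1+\|x_{J\setminus T}\|_1-\|x_{T\setminus J}\|_1\le t_k(x)+\|(u-x)_{J\triangle T}\|_1\le t_k(x)+2\sqrt k\,\varepsilon .$$

Adding $\|(u-x)_T\|_1\le\sqrt{2k}\,\varepsilon$ bounds $\|u'-x\|_1$. Together these estimates give

$$\|u'-x\|_\diamond\le t_k(x)+4\sqrt k\,\varepsilon\le5C\big(t_k(x)+\sqrt k\,\tau\big).$$

So the thresholded decoder is $(k,5C,\tau)$-stable. ∎
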